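# LOG-BIT DISTRIBUTED LEARNING BY A SINGLE INDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Log-Bit Gradient Descent with Harmonic Modulation (LBGD-HarMo), in which clients on a graph train a $d$-dimensional model by exchanging one $m$-bit number per round. Its convergence theorem claims an $\mathcal O(1/t)$ error with $m=\mathcal O(\log_2 d)$. The statement needs a correction: with the printed quantizer scale $g_t=g_0\gamma^t$, it fails for two quadratic losses, whatever the parameters. For the scale $g_t=g_0/(t+1)$, which the original argument uses in its final estimate, we give a short elementary proof with the original assumptions, rate and bit order. The harmonic directions cycle through an orthogonal basis, so the compression error forgets everything older than $2(d+1)$ rounds. One induction then proves the rate and shows that the quantizer never overflows.

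## 1 INTRODUCTION

In distributed learning, $n$ clients hold private losses $f_i:\mathbb R^d\to\mathbb R$ and cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Standard methods send $d$ real numbers over every link in every round, which is expensive for large models.

The paper *Log-Bit Distributed Learning with Harmonic Modulation* (Anonymous, n.d.), called the *source* below, replaces these vectors by one quantized scalar. Its Theorem 4.1 asserts that $\mathcal O(\log_2 d)$ bits per message give an $\mathcal O(1/t)$ error. The argument establishes persistent excitation over a window of length $(2d-1)!$, invokes a stability theorem of Anderson (1977), and builds a converse Lyapunov function. It then couples this function with two others through more than a dozen auxiliary constants, and treats overflow separately.

In this paper we replace those steps with one observation. For the gain $\kappa_0=2/(d+1)$, each round applies an orthogonal projection to the compression error, and the product of these projections over a period is zero. The compression error is therefore at most the sum of the recent steps and rounding errors. Our contributions are the following.

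- **A short proof.** We prove the theorem by one induction on three norms (Appendix C), without using any external convergence or stability result. All parameters are explicit, and the local losses may be nonconvex and heterogeneous.

- **A necessary correction.** We show that a geometric scale $g_0\gamma^t$ prevents convergence to a common model unless all local gradients vanish there. The statement as printed is thus false. We prove it for $g_0/(t+1)$, the scale that appears in equation (C.20) of the source.

- **Two further consequences.** The same induction gives the sharper count $\log_2(\mathcal O(d))$ when the scale first grows and then decays. It also covers the geometric scale for any $N$ rounds, at a cost of $\log_2N$ extra bits.

## 2 PROBLEM DEFINITION

### 2.1 DISTRIBUTED LEARNING ON GRAPHS

The $n\ge2$ clients are the vertices of a graph $\mathcal G$ with positive edge weights and Laplacian $L$. Client $i$ keeps a model $x_{i,t}\in\mathbb R^d$ and communicates only with its neighbors. We write

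$$x_t=[x_{1,t};\dots;x_{n,t}],\qquad \mathcal H(x_t)=[\nabla f_1(x_{1,t});\dots;\nabla f_n(x_{n,t})],\qquad \mathcal L=L\otimes I_d .$$

### 2.2 QUANTIZED COMMUNICATION

Fix any splitting $m=m_1+m_2$ into positive integers. Put $K=2^{m_1-1}$ and $l=2^{-m_2}$, so that $K=2^{m-1}l$. The quantizer $q_m$ rounds a real number to a nearest one of the $2^m$ values $\pm l/2,\pm3l/2,\dots,\pm(K-l/2)$. Hence

$$|q_m(a)-a|\le l/2\qquad\text{if }|a|\le K.\tag{2}$$

An input with $|a|>K$ is an *overflow*.

### 2.3 RELATED WORK

**Decentralized Optimization.** The underlying iteration is the decentralized gradient method of Nedić & Ozdaglar (2009). Choi & Kim (2022) prove its $\mathcal O(1/t)$ rate under exact communication when only the total loss is strongly convex and the first step is small. Our estimates for the average and the disagreement are versions of their Lemmas 3.1 and 3.2. Their Theorem 4.1 bounds both quantities by a joint induction with a fixed radius. We let that radius vary with time, which gives the rate directly and allows the large initial steps of LBGD-HarMo.

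**Communication Compression and Quantization.** Scalar communication along persistently exciting directions was studied by Wang et al. (2024). Rostami & Kia (2026) use random directions in continuous time. The closest work to the source is Ren et al. (2026), which obtains logarithmic bit rates for Nash equilibrium seeking with constant steps, again through a Lyapunov construction. We know of no other proof of the source's theorem.

Several ideas used here are established. Quantizing a scaled prediction error and excluding overflow inductively appear in Li et al. (2011); see also Lei et al. (2018). Doan et al. (2018) shrink the quantization error in proportion to the step size. Enlarging a quantizer's range before shrinking it is the zooming technique of Brockett & Liberzon (2000). Bounding stale information by recent steps is standard in asynchronous computation (Bertsekas & Tsitsiklis, 1989), and Stich & Karimireddy (2020) analyze delay and compression together.

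## 3 HARMONIC MODULATION

### 3.1 THE HARMONIC SEQUENCE

Let $P=2(d+1)$. In round $t\ge0$ all clients use the direction

$$\psi_t=\Big[\sin\frac{2\pi t}{P},\ \sin\frac{4\pi t}{P},\ \dots,\ \sin\frac{2d\pi t}{P}\Big]^\top .$$

A vector $b$ is sent as the $m$-bit code of $q_m(\psi_t^\top b)$ and decoded as $\psi_t\,q_m(\psi_t^\top b)$.

### 3.2 FINITE MEMORY PROPERTY

The following consequence of the classical orthogonality of the discrete sine basis takes the place of persistent excitation.

**Lemma 3.1.** *For every $t\ge0$, we have $\|\psi_t\|\le\sqrt P/2$, the matrix $\Pi_t=I_d-\frac4P\psi_t\psi_t^\top$ is an orthogonal projection, and*

$$\Pi_{t+P-1}\cdots\Pi_{t+1}\Pi_t=0 .$$

Appendix B contains the proof.

## 4 LOG-BIT GRADIENT DESCENT WITH HARMONIC MODULATION

### 4.1 THE ALGORITHM

Given gains $\kappa,\kappa_0,\beta,\eta>0$ and scales $g_t>0$, LBGD-HarMo starts from $x_0=\sigma_0=0$ and iterates

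$$\sigma_{i,t+1}=\sigma_{i,t}+\kappa_0g_t\,\psi_t\,q_m\!\Big(\frac{\psi_t^\top(x_{i,t}-\sigma_{i,t})}{g_t}\Big),\tag{3}$$

$$x_{t+1}=x_t-\kappa\Big[\beta\mathcal L\sigma_t+\frac{\eta}{t+1}\mathcal H(x_t)\Big].\tag{4}$$

Only the output of $q_m$ is transmitted. From these messages the neighbors of client $i$ can maintain $\sigma_{i,t}$, their estimate of $x_{i,t}$.

Equations (3)–(4) are the system (C.4) analyzed in the source, which stores the $i$-th block of $\mathcal L\sigma_t$ as $\sigma_{i,t}-z_{i,t}$. Line 17 of its pseudocode has adjacency weights where its analysis has Laplacian entries. We follow the analysis.

### 4.2 CONVERGENCE RESULT

The assumptions are those of the source.

**Assumption 4.1.** *The average loss $F$ is $\mu$-strongly convex for some $\mu>0$.*

**Assumption 4.2.** *The map $\mathcal H$ is $L_{\mathcal H}$-Lipschitz.*

**Assumption 4.3.** *$\mathcal G$ is a fixed, connected, undirected graph.*

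Thus $F$ has a unique minimizer $x^\star$, and $L$ is symmetric with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Every $\nabla f_i$, and hence $\nabla F$, is $L_{\mathcal H}$-Lipschitz, so $L_{\mathcal H}\ge\mu$. Define

$$Q=\frac{3L_{\mathcal H}}{\mu},\qquad A=(Q+1)^2,\qquad \chi=\frac{\lambda_n}{\lambda_2},\qquad p=32A\chi^2,\qquad T=\lceil pP\rceil,$$

$$r_0=1+\sqrt n\,\|x^\star\|+\frac{\|\mathcal H(\mathbf 1_n\otimes x^\star)\|}{L_{\mathcal H}},\qquad g=\frac{r_0}{l}\sqrt{\frac Pn}.$$

Note that $p$ does not involve $d$, and $T=\mathcal O(d)$.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, run (3)–(4) with*

$$\kappa=1,\qquad \kappa_0=\frac4P,\qquad \eta=\frac3\mu,\qquad \beta=\frac{2A}{\lambda_2T}.$$

*Then every client satisfies*

$$\|x_{i,t}-x^\star\|\le\frac{(1+Q)\,r_0\,T^{p+1}}{t+1}\tag{5}$$

*in each of the following cases:*

*(a) for all $t\ge0$, if $g_t=g/(t+1)$ and $m\ge\widetilde m:=\log_2(\sqrt n\,T^{p+1})=\mathcal O(\log_2d)$;*

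*(b) for all $t\ge0$, if $g_t=g\min\{t+1,T\}^p/(t+1)$ and $m\ge\log_2(\sqrt n\,T)=\log_2(\mathcal O(d))$;*

*(c) for $0\le t\le N$, where $N\ge1$ is any integer, if $g_t=(g/N)\,2^{-t/N}$ and $m\ge\widetilde m+\log_2N$.*

Part (a) is the source's theorem with the corrected scale. Part (b) attains the sharper bit count announced in its abstract. Part (c) retains the geometric scale. Appendix C proves all three together. The next result shows that the finite horizon in (c) cannot be removed.

**Proposition 4.2.** *Let $\mathcal H$ be continuous. Run (3)–(4) with any positive gains, any $m$, and $g_t=g_0\gamma^t$ for any $g_0,\gamma>0$. If $x_t$ converges to a point $x_\infty$, then $\mathcal H(x_\infty)=0$.*

For example, take two adjacent clients with $f_1(x)=\frac12\|x-\mathbf 1_d\|^2$ and $f_2(x)=\frac12\|x+\mathbf 1_d\|^2$. Assumptions 4.1–4.3 hold, but the gradients have no common zero. No geometric scale therefore makes these clients converge to a common model. The proposition is proved in Appendix D.

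The source's argument misses this obstruction for two reasons. Before (C.5) it takes $\mathcal H(\mathbf 1_n\otimes x^\star)=0$, although optimality gives only $\sum_i\nabla f_i(x^\star)=0$. In (C.20) it replaces $g_\tau$ by $g_0/(\tau+1)$.

## 5 CONCLUSIONS

With a suitable gain, the harmonic compressor has finite memory. This reduces the convergence theory of LBGD-HarMo to one induction, once the quantizer scale is made to decay like the step size.

Our constants were chosen to keep the proof short and are very conservative. In particular, the constant in (5) contains a high power of $d$, and the coefficient of $\log_2 d$ in (a) depends on $L_{\mathcal H}/\mu$ and $\lambda_n/\lambda_2$. The theorem bounds the size of each message and does not establish a saving in total communication.

## A NOTATION

Norms are Euclidean, $\otimes$ is the Kronecker product, and $\mathbf 1_n$ is the all-ones vector. Dropping the client index stacks the $n$ blocks. In bit counts, $\mathcal O(\cdot)$ describes growth in $d$ with $n$, $L_{\mathcal H}/\mu$ and $\lambda_n/\lambda_2$ fixed. Equation labels such as (C.20) refer to the source.

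## B PROOF OF LEMMA 3.1: THE HARMONIC SEQUENCE HAS FINITE MEMORY

*Proof.* Let $1\le k,k'\le d$. The product $\sin(2\pi jk/P)\sin(2\pi jk'/P)$ is unchanged by $j\mapsto P-j$ and vanishes at $j=0$ and $j=d+1$. Hence

$$\psi_k^\top\psi_{k'}=\frac14\sum_{j=0}^{P-1}\Big[\cos\frac{2\pi j(k-k')}{P}-\cos\frac{2\pi j(k+k')}{P}\Big]=\begin{cases}P/4,&k=k',\\0,&k\ne k'.\end{cases}$$

So $\psi_1,\dots,\psi_d$ is an orthogonal basis. Moreover, $\psi_t$ has period $P$, $\psi_0=\psi_{d+1}=0$, and $\psi_{P-k}=-\psi_k$. In this basis, $\Pi_t$ erases coordinate $k$ if $t\equiv\pm k\pmod P$, and is the identity if $\psi_t=0$. Any $P$ consecutive rounds erase every coordinate. $\square$

## C PROOF OF THEOREM 4.1: CONVERGENCE RATE OF LBGD-HARMO

*Proof.* Let $\bar x_t=\frac1n\sum_ix_{i,t}$. We track the disagreement, the error of the average, and the compression error:

$$u_t=\|x_t-\mathbf 1_n\otimes\bar x_t\|,\qquad v_t=\sqrt n\,\|\bar x_t-x^\star\|,\qquad e_t=x_t-\sigma_t .$$

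**The radius.** We compare them with a radius $r_t$ that first grows like $t^p$ and then decays like $1/t$. Set

$$\tau_t=\min\{t+1,T\},\qquad r_t=\frac{r_0\,\tau_t^{p+1}}{t+1},\qquad \rho_t=\frac{r_t}{\tau_t}.$$

Each of $r_0/(t+1)$, $r_t/(t+1)$ and $r_t/T$ is at most $\rho_t$. Call $t$ *early* if $t+1<T$, and *late* otherwise. The ratio $r_{t+1}/r_t$ equals $(1+\frac1{t+1})^p$ for early $t$ and $\frac{t+1}{t+2}$ for late $t$. Using Bernoulli's inequality in the first case,

$$r_{t+1}\ge r_t+p\rho_t\quad(t\text{ early}),\qquad r_{t+1}\ge\Big(1-\frac1{t+1}\Big)r_t\quad(t\text{ late}).\tag{6}$$

With $t_-=\max\{0,t+1-P\}$, we also have

$$\sum_{s=t_-}^{t}\rho_s\le\frac{4r_{t+1}}p.\tag{7}$$

Indeed, the formula $r_s=r_0\tau_s^p\,T/\max\{s+1,T\}$ and $P\le T$ give $r_s\le2r_{t+1}$ for $t_-\le s\le t+1$. By (6) and telescoping, the early terms of (7) sum to at most $2r_{t+1}/p$. The late terms equal $r_s/T$, so they sum to at most $2Pr_{t+1}/T\le2r_{t+1}/p$.

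**The scale.** Put $\varepsilon_t=g_t\,l\sqrt{n/P}=r_0g_t/g$. We use only the following property of the scale and the bit length:

$$\sqrt n\,2^{-m}r_t\le\varepsilon_t\le\rho_t.\tag{8}$$

It holds in all three cases:

- In (a), $\varepsilon_t=r_0/(t+1)$ and $r_t/\varepsilon_t\le T^{p+1}$.
- In (b), $\varepsilon_t=\rho_t$ and $r_t/\varepsilon_t\le T$.
- In (c), for $t<N$, we have $r_0/(2N)\le\varepsilon_t\le r_0/(t+1)$ and $r_t/\varepsilon_t\le2NT^p\le NT^{p+1}$.

**The induction.** We claim that, for all $t$ in the stated range,

$$u_t\le r_t,\qquad v_t\le Qr_t,\qquad \|e_t\|\le\frac{r_t}{2\chi}.\tag{9}$$

This implies (5), because $\|x_{i,t}-x^\star\|\le u_t+v_t$. At $t=0$ we have $u_0=0$, $e_0=0$ and $v_0\le r_0$. Now assume (8) and (9) at times $0,\dots,t$.

*Step 1: the step and the rounding error are small.* Write (4) as

$$x_{t+1}-x_t=-\beta\mathcal Lx_t+\beta\mathcal Le_t-\frac\eta{t+1}\mathcal H(x_t).\tag{10}$$

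We have $\|\mathcal Lx_t\|\le\lambda_nu_t$ and $\|\mathcal H(x_t)\|\le L_{\mathcal H}(r_0+u_t+v_t)$. Since $\beta\lambda_n=2A\chi/T$ and $\eta L_{\mathcal H}=Q$, the three terms in (10) have norms at most

$$\frac{2A\chi\,r_t}T,\qquad \frac{A\,r_t}T,\qquad \frac{Q\,(r_0+(1+Q)r_t)}{t+1}\le Q(Q+2)\rho_t=(A-1)\rho_t,\tag{11}$$

respectively. By Lemma 3.1, (9) and (8), the quantizer input $a_{i,t}=\psi_t^\top e_{i,t}/g_t$ satisfies

$$|a_{i,t}|\le\frac{\sqrt P\,r_t}{2g_t}=\frac{\sqrt n\,l\,r_t}{2\varepsilon_t}\le2^{m-1}l=K.$$

So there is no overflow. By (2), the rounding error $\xi_{i,t}=\kappa_0g_t\psi_t\,(a_{i,t}-q_m(a_{i,t}))$ has norm at most $g_tl/\sqrt P$. Thus $\|\xi_t\|\le\varepsilon_t\le\rho_t$, and adding the bounds (11) gives

$$\|x_{t+1}-x_t\|+\|\xi_t\|\le4A\chi\,\rho_t.\tag{12}$$

The same argument gives (12) at every earlier time.

*Step 2: the compression error.* Since $\kappa_0=4/P$, equation (3) says that

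$$e_{s+1}=(I_n\otimes\Pi_s)\,e_s+(x_{s+1}-x_s)+\xi_s .$$

Unroll this from $s=t_-$ to $s=t$. The term containing $e_{t_-}$ vanishes: either $t_-=0$ and $e_0=0$, or it is multiplied by $P$ consecutive projections and Lemma 3.1 applies. Orthogonal projections do not increase norms, so (12) and (7) give

$$\|e_{t+1}\|\le4A\chi\sum_{s=t_-}^t\rho_s\le\frac{16A\chi}{p}\,r_{t+1}=\frac{r_{t+1}}{2\chi}.$$

*Step 3: $u$ and $v$ for early $t$.* Both are norms of orthogonal projections of $x_t-\mathbf 1_n\otimes x^\star$. By (12) and (6), each therefore grows by at most

$$\|x_{t+1}-x_t\|\le p\rho_t\le r_{t+1}-r_t .$$

As $Q\ge1$, we get $u_{t+1}\le r_{t+1}$ and $v_{t+1}\le Qr_{t+1}$.

*Step 4: $u$ and $v$ for late $t$.* Here $\rho_t=r_t/T$. Since $\beta\lambda_n\le1$, the map $I-\beta\mathcal L$ has norm $1-\beta\lambda_2=1-2A/T$ on the vectors whose blocks sum to zero. Projecting (10) onto that subspace and using (11) and (6),

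$$u_{t+1}\le\Big(1-\frac{2A}T+\frac AT+\frac{A-1}T\Big)r_t=\Big(1-\frac1T\Big)r_t\le r_{t+1}.$$

Averaging (10) over the clients removes the Laplacian terms and leaves

$$\bar x_{t+1}=\bar x_t-\frac\eta{t+1}\big(\nabla F(\bar x_t)+\delta_t\big),\qquad \delta_t=\frac1n\sum_i\big(\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)\big).$$

By Cauchy–Schwarz, $\sqrt n\,\|\delta_t\|\le L_{\mathcal H}u_t$. For $y=\bar x_t-x^\star$, Assumptions 4.1 and 4.2 give $y^\top\nabla F(\bar x_t)\ge\mu\|y\|^2$ and $\|\nabla F(\bar x_t)\|\le L_{\mathcal H}\|y\|$. As $t+1\ge T\ge Q^2$,

$$\Big\|y-\frac\eta{t+1}\nabla F(\bar x_t)\Big\|^2\le\Big(1-\frac6{t+1}+\frac{Q^2}{(t+1)^2}\Big)\|y\|^2\le\Big(1-\frac2{t+1}\Big)^2\|y\|^2 .$$

Therefore, by (9) and (6),

$$v_{t+1}\le\Big(1-\frac2{t+1}\Big)v_t+\frac{Q\,u_t}{t+1}\le\Big(1-\frac1{t+1}\Big)Qr_t\le Qr_{t+1}.$$

This establishes (9) at time $t+1$. $\square$

## D PROOF OF PROPOSITION 4.2: FAILURE OF THE GEOMETRIC SCALE

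*Proof.* Put $y_t=\kappa\beta\mathcal L\sigma_t$, so that

$$x_{t+1}-x_t=-y_t-\frac{\kappa\eta}{t+1}\mathcal H(x_t).\tag{13}$$

If $x_t\to x_\infty$, then (13) gives $y_t\to0$. The sequence $\psi_t$ is periodic and $q_m$ takes finitely many values. Hence (3) gives $y_{t+1}-y_t=\gamma^tb_t$, where $b_t$ ranges over a finite set.

If $\gamma<1$, then $y_t=-\sum_{s\ge t}\gamma^sb_s=\mathcal O(\gamma^t)$. If $\gamma\ge1$, then $b_t\to0$, so $b_t=0$ for large $t$. In that case $y_t$ is eventually constant, and the constant is zero.

In both cases $\sum_ty_t$ converges. Summing (13) shows that $\sum_t\mathcal H(x_t)/(t+1)$ converges as well. Since $\mathcal H(x_t)\to\mathcal H(x_\infty)$ and the harmonic series diverges, $\mathcal H(x_\infty)=0$. $\square$

The proof works with any fixed matrix in place of $\mathcal L$. It therefore also applies to the source's pseudocode with line 17 read literally.
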